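\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\db}{\mathcal{DB}}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\bcov}{\bar{\mathcal{C}}}
\newcommand{\bundle}{\mathcal{D}}
\newcommand{\welf}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nn}{nn}
\DeclareMathOperator{\Inf}{Inf}

\title{Beyond $1-1/e$ in Data Auctions for Retrieval Augmented Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study auctions that divide a database among $m$ bidders with the distance-based coverage valuations of Han, Esmaeili, Albert and Xu. They gave a truthful-in-expectation $(1-1/e)$-approximation for bidders with one private parameter, and asked whether this ratio can be beaten. We beat it for every $m$ and every distance function. In their model we obtain a ratio strictly above $1-(1-1/m)^m$, and we come within any $\eps$ of $1-(1-1/m)^m$ when all weights and radii are private as well. For a fixed number of bidders in a Euclidean space of fixed dimension $d$, we give a \emph{deterministic} dominant-strategy $(1-\eps)$-approximation, again with all parameters private. We also show how far such improvements can go. When $m$ and $d$ are unbounded, beating $1-1/e$ by a constant is NP-hard. Under the Unique Games Conjecture, the best polynomial-time ratio for $m$ bidders is $1-1/e+\Theta(1/m)$, and in dimension $d$ it is at most $1-1/e+O(1/d)$.
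\end{abstract}

\section{Introduction}

Retrieval Augmented Generation (RAG) lets a generative model consult outside documents while it answers a query \cite{lewis}. The owner of a corpus can therefore license parts of it to competing platforms. When licenses are exclusive, the owner has to decide who gets which documents, without knowing what they are worth to each platform.

Han, Esmaeili, Albert and Xu \cite{han} modeled this task as a combinatorial auction. A bidder \emph{covers} a point of the database if he receives some point within a prescribed radius of it. His value is the weight of the covered points times a private multiplier. The main result of \cite{han}, Theorem~4.4 there, is a polynomial-time mechanism that is truthful in expectation and achieves a $1-1/e$ fraction of the optimal welfare. It needs all weights and radii to be public. That paper leaves open whether the distances behind the valuations permit a better ratio, and what the best ratio is.

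The answer depends on the number of bidders $m$ and on the dimension $d$ of the data. Throughout, we write
\[
\alpha_m=1-(1-1/m)^m>1-\frac1e+\frac1{2em}.
\]
Our contributions are listed below. The proofs are in the appendix.

\begin{enumerate}[leftmargin=*]
\item \textbf{A Better Ratio on Every Instance:} In the model of \cite{han}, with any distance function and any $m$, we give a polynomial-time truthful-in-expectation mechanism with ratio $\alpha_m+\Omega(m^{-4})$ (Theorem~\ref{thm:single}). The last term is numerically tiny. It shows that distances do help, since for general coverage functions no rounding of the same linear program beats $\alpha_m$.

\item \textbf{Private Weights and Radii:} When every parameter of a bidder is private, we obtain the ratio $\alpha_m-\eps$. The mechanism is exactly truthful in expectation, and its worst-case running time is polynomial in the input length and $\log(1/\eps)$ (Theorem~\ref{thm:private}).

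\item \textbf{A Deterministic Truthful Approximation Scheme:} For Euclidean data with $m$ and $d$ fixed, we give a polynomial-time deterministic dominant-strategy mechanism with ratio $1-\eps$ (Theorem~\ref{thm:ptas}). Weights and radii are private and arbitrary. On these instances the ratio, the notion of truthfulness and the type space of \cite{han} all improve at once.

\item \textbf{Hardness of Approximation:} Beating $1-1/e$ by a constant is NP-hard in general, even for Euclidean data with a single radius. Under the Unique Games Conjecture (UGC), the ratio $1-1/e+2/(m-1)$ is hard for fixed $m$, and $1-1/e+2/(d-4)$ is hard for fixed $d$ (Theorem~\ref{thm:hard}). Thus the gain over $1-1/e$ in the first two items has the optimal order $1/m$, and the third item needs both $m$ and $d$ to be bounded.
\end{enumerate}

\subsection{Further Discussion of Related Work}

\textbf{Combinatorial auctions.} The best previous mechanism that we know of for private weights and radii is that of Dughmi, Roughgarden and Yan \cite{dry}. For explicit coverage valuations it is truthful in expectation, has ratio $1-1/e$, and runs in expected polynomial time. Theorem~\ref{thm:private} builds on their Poisson rounding. Without incentives, Feldman, Naor and Schwartz \cite{fns} obtained the ratio $\alpha_m$ for submodular welfare by running continuous greedy past time $1$, and we borrow their scaling factor. To our knowledge, $\alpha_m$ was the best ratio known for our problem with a general number of bidders, even without incentives. The case $m=2$ is a special case of MAX SAT, where non-truthful algorithms do better \cite{abz}. Demand queries allow ratios above $1-1/e$ \cite{fv,wuliu}, but they are NP-hard to answer here \cite{han}. Theorem~\ref{thm:single} uses the data burning step of \cite{han}, which is close in spirit to the method of Lavi and Swamy \cite{ls}.

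\textbf{Geometric coverage.} With identical bidders, our problem is a form of Set $k$-Cover, which has been studied for sensor networks \cite{agp,dkmt}. Bhore, Chan and Manurangsi \cite{bcm} beat $1-1/e$ for several geometric maximum coverage problems, which have one agent and a cardinality constraint. The closest precedent for Theorem~\ref{thm:ptas} is due to Abraham et al.\ \cite{abdr}, who combine Baker-type decompositions with VCG payments for valuations supported on a planar graph. In our setting a bidder may report balls of any size, so no sparse graph is given and we have to create one. For this we use the ply bound for nearest-neighbor balls \cite{mttv}, shifted grids \cite{chan,ejs}, and the Lov\'asz Local Lemma.

\textbf{Hardness.} The threshold $1-1/e$ for general coverage valuations is due to Khot et al.\ \cite{klmm}, building on Feige \cite{feige}. Our reduction from Unique Games \cite{khot} is the pairwise independence test of Austrin and Mossel \cite{am}, used without folding as in \cite{ah}. What we add is the realization of such instances by distances, where every point to be covered is also an item for sale. A proof of the UGC was recently announced \cite{openai}. We keep the assumption explicit.

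\section{Model and Problem Statement}

We use the model of \cite{han}. The seller holds a public database $\db$ of $n\ge2$ points, with a symmetric nonnegative distance function satisfying $\dist(j,j)=0$. A \emph{ball} centered at $j\in\db$ is a set $\{j'\in\db:\dist(j,j')\le r\}$ with $r\ge0$. An instance is \emph{Euclidean of dimension $d$} if $\db\subset\mathbb{Q}^d$ and $\dist$ is the Euclidean distance.

\paragraph{Coverage Valuations:} There are $m\ge2$ bidders. Bidder $i$ has a multiplier $\theta_i\ge0$, weights $w_{ij}\ge0$ with $\sum_j w_{ij}=1$, and radii $r_{ij}\ge0$. Let $N_i(j)$ be the ball of radius $r_{ij}$ centered at $j$. His value for a dataset $\bundle\subseteq\db$ is
\[
v_i(\bundle)=\theta_i\,\cov_i(\bundle),\qquad \cov_i(\bundle)=\sum_{j\in\db}w_{ij}\,\ind[\bundle\cap N_i(j)\neq\emptyset].
\]

\paragraph{Public and Private Parameters:} In the \emph{single-parameter model} of \cite{han}, only $\theta_i$ is private. We do not need it to come from a finite set. In the \emph{fully private model}, bidder $i$ reports $\theta_i$ and all of his weights and radii.

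\paragraph{Mechanisms and Objectives:} A mechanism chooses disjoint datasets $\bundle_1,\dots,\bundle_m$ and payments. Utility is value minus payment. The welfare is $\sum_i v_i(\bundle_i)$, and $\welf^*$ is its maximum. A mechanism has ratio $\alpha$ if its expected welfare is always at least $\alpha\welf^*$. It is \emph{truthful in expectation} if reporting the truth maximizes each bidder's expected utility, whatever the others report. For a deterministic mechanism this is dominant-strategy truthfulness. It is \emph{individually rational} if a truthful bidder's expected utility is nonnegative. All inputs are rational, and a randomized mechanism may sample from explicitly listed rational probabilities.

\section{Welfare Maximization: Hardness and an Improved Rounding}\label{sec:alg}

We first set incentives aside and determine what a polynomial-time algorithm can hope for.

\begin{theorem}\label{thm:hard}
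It is NP-hard to approximate $\welf^*$ within each of the following ratios, even on Euclidean instances in which all $\theta_i$ equal $1$ and all radii are equal:
\begin{enumerate}[label=(\alph*)]
\item $1-1/e+\eps$, for every fixed $\eps>0$, when $m$ and $d$ are part of the input;
\item assuming the UGC, $1-1/e+2/(m-1)$ for every fixed $m\ge7$, even if all weights are $1/n$;
\item assuming the UGC, $1-1/e+2/(d-4)$ for every fixed $d\ge10$.
\end{enumerate}
\end{theorem}

The reductions turn each edge of a hypergraph into a ball. The center of this ball is a new item that covers it for free, but only one bidder can own the center. We therefore make many bidders share the same centers.

We now turn to algorithms. Let $\mathcal P=\{x\ge0:\sum_i x_{ij}=1\text{ for all }j\in\db\}$ and $x_i(N)=\sum_{j\in N}x_{ij}$. The linear program of \cite{han} is equivalent to
\begin{equation}\label{eq:lp}
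\max_{x\in\mathcal P}\ \sum_i\theta_i\,\bcov_i(x),\qquad\text{where}\quad \bcov_i(x)=\sum_j w_{ij}\min\{1,x_i(N_i(j))\}.
\end{equation}
Its value is at least $\welf^*$. For general coverage functions, no rounding of this program beats $\alpha_m$. To see this, take identical bidders and one element for every $m$-subset of a large set of items. The uniform $x$ covers everything, while an allocation covers at most an $\alpha_m+o(1)$ fraction on average.

Balls have a property that these subsets lack. A ball with at least two points contains both its center and the nearest neighbor of its center. Our rounding discourages giving these two points to the same bidder. Fix a total order on pairs of points that refines the order by distance, and let $\{j,\nn(j)\}$ be the first pair containing $j$. These pairs form a forest, because the last pair on a cycle could not be first for either endpoint. Put
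\[
T=-m\ln(1-1/m),\qquad \lambda=1-(1-1/m)T,\qquad \xi=2^{-11}m^{-3},\qquad \alpha_m^+=\alpha_m+2^{-20}m^{-4}.
\]

\begin{algorithm}[h]
\caption{Nearest-Neighbor Rounding of $x\in\mathcal P$}\label{alg:nn}
\begin{algorithmic}[1]
\STATE Set $q_{ij}=(1-\lambda')x_{ij}+\lambda'/m$, where $\lambda'\in[\lambda,\lambda+2^{-23}n^{-1}m^{-6}]$ is a fixed rational.
\STATE Properly two-color the nearest-neighbor forest. A fair coin decides which class consists of \emph{leaders}. The other class consists of \emph{followers}.
\STATE Independently give each leader $b$ to bidder $i$ with probability $q_{ib}$. Let $Y_{ib}$ indicate this event.
\STATE Independently give each follower $a$ to bidder $i$ with probability $q_{ia}-\xi(Y_{ib}-q_{ib})$, where $b=\nn(a)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:nn} is well defined. For every $x\in\mathcal P$, bidder $i$ and ball $N$,
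\[
\Prob[\bundle_i\cap N\ne\emptyset]\ge\alpha_m^+\min\{1,x_i(N)\}.
\]
This probability can be computed exactly in polynomial time.
\end{lemma}

\section{Incentive Compatible Welfare Maximization}\label{sec:ic}

Each of our mechanisms fixes a \emph{range} of allocations, or of lotteries over allocations, using only public data. It then maximizes the reported welfare exactly over this range and charges VCG payments (Fact~\ref{fact:vcg}). The work lies in finding a range that is both rich and tractable.

\paragraph{The Single-Parameter Model:} Here it suffices to follow Algorithm~\ref{alg:nn} with data burning. Bidder $i$ keeps his dataset with the probability that makes his expected coverage exactly $\alpha_m^+\bcov_i(x)$.

\begin{theorem}\label{thm:single}
In the single-parameter model, for any distance function, there is a polynomial-time mechanism that is truthful in expectation, is individually rational, and has ratio $\alpha_m^+>\alpha_m$.
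\end{theorem}

\paragraph{Private Weights and Radii:} The burning probabilities depend on the weights and radii, so a bidder who reports these could manipulate them. We instead control the probability of hitting each ball separately. This is possible because the database has at most $n^2$ distinct balls, and they are public. We start from a scaled Poisson rounding, whose hitting probabilities are concave in $x$. With small probability we hand a bidder the complement of a ball, which lets us cancel all numerical errors exactly.

\begin{theorem}\label{thm:private}
In the fully private model, for any distance function and any $\eps\in(0,1)$, there is a mechanism that is truthful in expectation, is individually rational, and has ratio $\alpha_m-\eps$. Its worst-case running time is polynomial in the input length and $\log(1/\eps)$.
\end{theorem}

\paragraph{Euclidean Data:} In low dimension the ratio can be brought arbitrarily close to $1$, and randomization is no longer needed.

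\begin{theorem}\label{thm:ptas}
In the fully private model on Euclidean instances of dimension $d$, for any $\eps\in(0,1)$, there is a deterministic mechanism that is dominant-strategy truthful, is individually rational, and has ratio $1-\eps$. Its running time is $\exp\big((2^dm/\eps)^{O(d)}\big)$ times a fixed polynomial in the input length.
\end{theorem}

The idea is to give away a small part of the database before looking at the reports. This part is chosen so that every ball with at least $k$ points is already covered for every bidder. Only the $k$ nearest neighbors of each point then matter, and these neighborhoods overlap little. After giving away another small part, what remains has bounded treewidth.

Let $U=\lceil2/\eps\rceil$ and $M=mU$. Choose an integer $k=O(M(d+\log M))$ with $e^{1-k/M}(5^dMk^2)^2\le1$. Let $\Delta=5^dk$, and let $H$ be the least odd integer with $H\ge2d\Delta/\eps$. If $n\le k$, we run VCG over all allocations, so assume $n>k$.

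Perturb the points so that they are distinct and every strict inequality between two distances is preserved. The perturbed points serve only to build the range. Let $K(j)$ consist of the $k$ points nearest to $j$, including $j$, with ties broken by index. Let $B_j\subset\mathbb{R}^d$ be the smallest closed Euclidean ball centered at $j$ that contains $K(j)$, and let $R_j>0$ be its radius.

\begin{lemma}\label{lem:knn}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Every ball $N$ of the original database centered at $j$ satisfies $N\subseteq K(j)$ or $N\supseteq K(j)$.
\item Every point of $\mathbb{R}^d$ lies in at most $\Delta$ of the sets $B_j$.
\item A coloring $\chi=(\chi_1,\chi_2):\db\to[m]\times[U]$ under which every $K(j)$ contains all $M$ colors can be found in deterministic polynomial time.
\end{enumerate}
\end{lemma}

Rescale so that $2HR_j<1$ for all $j$. For a \emph{shift} $t\in\{0,\dots,H-1\}$ and a \emph{level} $\ell\ge0$, the $(t,\ell)$-grid has side length $2^{-\ell}$ and a vertex at $(t/H,\dots,t/H)$. Let $\ell_j$ be the largest level with $2^{-\ell_j}>2HR_j$. We say that $t$ \emph{cuts} $j$ if $B_j$ meets a hyperplane of the $(t,\ell_j)$-grid.

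\begin{algorithm}[h]
\caption{Freeze and Optimize}\label{alg:ptas}
\begin{algorithmic}[1]
\STATE Compute the sets $K(j)$ and the coloring $\chi$ from the database alone.
\STATE For each shift $t$ and each $u\in[U]$, form the \emph{frozen set}
$F_{t,u}=\chi_2^{-1}(u)\cup\bigcup_{j:\ t\text{ cuts }j}K(j)$.
\STATE Let $\mathcal R_{t,u}$ consist of all maps $\db\to[m]$ that agree with $\chi_1$ on $F_{t,u}$.
\STATE Output an allocation of maximum reported welfare in $\bigcup_{t,u}\mathcal R_{t,u}$, with VCG payments.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:ptas} rests on the next two lemmas.

\begin{lemma}\label{lem:rare}
Each point belongs to $F_{t,u}$ for at most an $\eps$ fraction of the pairs $(t,u)$.
\end{lemma}

\begin{lemma}\label{lem:dp}
For any reports, welfare can be maximized exactly over $\mathcal R_{t,u}$ in time $m^{O(\omega)}$ times a polynomial in the input length, where $\omega=k\Delta(4H\sqrt d+2)^d$.
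\end{lemma}

Our results are theoretical, and we report no experiments. In particular, Algorithm~\ref{alg:ptas} is not practical at the dimensions of current embeddings. For general distances, the constant in the term $\Theta(1/m)$ remains open: our bounds place it between $1/(2e)$ and $2$. We also do not know whether a deterministic mechanism can achieve $1-1/e$ for every $m$ in the single-parameter model.

\appendix

\section{Useful Facts and Lemmas}

\begin{fact}\label{fact:T}
We have $1<T\le\ln4$, $\alpha_m=1-e^{-T}$, $\frac1{2m}\le\lambda\le\frac1m$, and $\alpha_m>1-\frac1e+\frac1{2em}$.
\end{fact}
\begin{proof}
Use the series $T=\sum_{a\ge0}\frac{m^{-a}}{a+1}$ and $\lambda=\sum_{a\ge1}\frac{m^{-a}}{a(a+1)}$. The last claim follows from $T-1>\sum_{a\ge1}\frac{(2m)^{-a}}a=-\ln(1-\frac1{2m})$.
\end{proof}

\begin{fact}[VCG]\label{fact:vcg}
Let $\mathcal R$ be a set of lotteries over allocations that does not depend on the reports. Choose $o\in\mathcal R$ to maximize the reported expected welfare $\sum_i v_i(o)$, and charge bidder $i$ the amount $\max_{o'\in\mathcal R}\sum_{i'\ne i}v_{i'}(o')-\sum_{i'\ne i}v_{i'}(o)$. This mechanism is truthful in expectation and individually rational, and its payments are nonnegative. It needs $m+1$ exact optimizations over $\mathcal R$.
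\end{fact}

\begin{fact}[{\cite[Proposition 3.2]{efs}}, extending \cite{feige}]\label{fact:feige}
Fix $0<\eps<1/e$. Given an integer $k$ and a list $E_0$ of subsets of $\mathbb{Z}_N$, it is NP-hard to distinguish the following cases. \textsc{Yes}: some $k$-element set meets every member of $E_0$. \textsc{No}: every set $S$ meets at most a $1-e^{-|S|/k}+\eps$ fraction of $E_0$.
\end{fact}

The cited statement gives the \textsc{No} bound for $|S|\le Ck$, for any fixed $C>1$. With $C=\ln(1/\eps)$, the bound is trivial for larger sets.

For $f:[\kappa]^\Sigma\to[0,1]$, let $\Inf_a^{\le D}(f)$ be the degree-$D$ influence of coordinate $a\in\Sigma$ under the uniform measure. It is convex in $f$, it is at most $1$, and its sum over $a$ is at most $D$.

\begin{fact}[\cite{mossel}; see {\cite[Theorem 2.5]{am}}]\label{fact:mossel}
Let $\mu$ be a pairwise independent distribution on $[\kappa]^\kappa$ with full support and uniform marginals. For every $\eps>0$ there are $\tau,D>0$ such that the following holds for every finite $\Sigma$. Draw $x^1,\dots,x^\kappa\in[\kappa]^\Sigma$ so that the tuples $(x^1_a,\dots,x^\kappa_a)$, $a\in\Sigma$, are independent with law $\mu$. If $g:[\kappa]^\Sigma\to[0,1]$ has $\Inf^{\le D}_a(g)<\tau$ for all $a$, then $|\E\prod_tg(x^t)-(\E g)^\kappa|\le\eps$.
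\end{fact}

\begin{fact}[Deterministic Local Lemma \cite{cgh,harris}]\label{fact:lll}
Consider events determined by independent variables with finite domains, whose conditional probabilities given any partial assignment are computable in polynomial time. Suppose each event has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD^2\le1$, an assignment avoiding all the events can be found deterministically, in time polynomial in the number of events, the number of variables and the domain size.
\end{fact}

\section{Omitted Proofs of Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:hard}}

We begin by realizing an arbitrary set system with a single radius.

\begin{lemma}\label{lem:embed}
Given a list $E$ of subsets of $[N]$, each of size at most $\kappa$, we can compute in polynomial time a rational $r$, \emph{vertex points} $y_a$ for $a\in[N]$, and \emph{centers} $z_A$ for $A\in E$, all in $\mathbb{Q}^{2\kappa+1}$, such that $\|z_A-y_a\|<r$ if $a\in A$ and $\|z_A-y_a\|>r$ otherwise. With $|E|$ more coordinates, we can also make all distances between centers exceed $r$.
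\end{lemma}
\begin{proof}
Let $\gamma(a)=(a,a^2,\dots,a^{2\kappa})$ and $L=1+\max_{a\in[N]}\|\gamma(a)\|^2$. Write
\[
P_A(s)=\prod_{a\in A}(s-a)^2=P_A(0)+\langle c_A,\gamma(s)\rangle .
\]
Set $y_a=(\gamma(a),0)$ and $z_A=(-Lc_A/2,\,h_A)$. With $G_A=L^2\|c_A\|^2/4-LP_A(0)$, we have
\[
\|z_A-y_a\|^2=G_A+h_A^2+LP_A(a)+\|\gamma(a)\|^2 .
\]
Choose a positive integer $r$ with $r^2\ge L+\max_AG_A$, and rationals $h_A$ with $r^2-L<G_A+h_A^2<r^2-L+1$. All these numbers have polynomial length. The first claim follows because $P_A(a)=0$ for $a\in A$, and $P_A(a)\ge1$ otherwise.

For the second claim, give each center its own new coordinate with value $4r/3$, and replace $r$ by $5r/3$. The incidences are unchanged, and two centers are at distance at least $4\sqrt2\,r/3>5r/3$.
\end{proof}

Below we take several copies of a point. Since the inequalities are strict, the copies can be moved slightly apart if distinct points are desired.

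\begin{lemma}\label{lem:ug}
Assume the UGC, and fix $\kappa\ge2$ and $\eps>0$. Given a list $E$ of subsets of $[N]$ of size at most $\kappa$ and a distribution $\nu$ on $[N]$, it is NP-hard to distinguish the following cases.

\textsc{Yes}: under some $\kappa$-coloring of $[N]$, at least a $1-1/\kappa-\eps$ fraction of $E$ contains every color.

\textsc{No}: every $S\subseteq[N]$ meets at most a $1-(1-\nu(S))^\kappa+\eps$ fraction of $E$.
\end{lemma}
\begin{proof}
Let $\mu_0$ be a uniformly random constant tuple in $[\kappa]^\kappa$ with probability $1/\kappa$, and a uniformly random permutation of $[\kappa]$ otherwise. Any two coordinates take any two prescribed values with probability $1/\kappa^2$. Fix a small rational $\eta>0$, and let $\mu$ mix $\mu_0$ with the uniform distribution, giving the latter weight $\eta$. Fact~\ref{fact:mossel} applies to $\mu$ with error $\eta$ and yields $\tau$ and $D$.

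Take $0<\delta<\min\{\eta/\kappa,\ \eta\tau^2/(4D)\}$. A unique game consists of a bipartite graph on $V_0\cup V_1$ and a permutation $\pi_{vu}$ of a label set $\Sigma$ for each edge, where $u\in V_0$ and $v\in V_1$. The edge is satisfied if $\pi_{vu}$ maps the label of $v$ to that of $u$. By the UGC, for some fixed $\Sigma$ it is NP-hard to tell whether a $1-\delta$ fraction of the edges can be satisfied, or at most a $\delta$ fraction.

Our ground set is $V_1\times[\kappa]^\Sigma$. Pick $u\in V_0$ with probability proportional to its degree, independent random neighbors $v_1,\dots,v_\kappa$ of $u$, and $x^1,\dots,x^\kappa$ as in Fact~\ref{fact:mossel}. Output the set $\{(v_t,\,x^t\circ\pi_{v_tu}):t\in[\kappa]\}$. Let $\nu$ be the law of $(v_1,x^1\circ\pi_{v_1u})$.

Suppose a labeling $\sigma$ satisfies a $1-\delta$ fraction of the edges. Give $(v,y)$ the color $y_{\sigma(v)}$. With probability at least $1-\kappa\delta$, the output set has the colors $x^1_{\sigma(u)},\dots,x^\kappa_{\sigma(u)}$. So it contains every color with probability at least $1-1/\kappa-2\eta$.

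Now suppose no labeling satisfies more than a $\delta$ fraction, and fix $S$. Let $f_v(y)=\ind[(v,y)\notin S]$ and $g_u(x)=\E_{v\sim u}f_v(x\circ\pi_{vu})$. The output set misses $S$ with probability $\E_u\E\prod_tg_u(x^t)$. Call $u$ \emph{influential} if $\Inf_a^{\le D}(g_u)\ge\tau$ for some $a$, and label $u$ by such an $a$. By convexity, at least a $\tau/2$ fraction of its neighbors $v$ have $\Inf^{\le D}_{\pi_{vu}^{-1}(a)}(f_v)\ge\tau/2$. Label each $v$ by a random one of its at most $2D/\tau$ coordinates with influence at least $\tau/2$, if there is any. If $u$ were influential with probability at least $\eta$, this would satisfy an $\eta\tau^2/(4D)>\delta$ fraction of the edges in expectation, a contradiction. By Fact~\ref{fact:mossel} and Jensen's inequality, the miss probability is therefore at least
\[
\E_u(\E g_u)^\kappa-2\eta\ge(1-\nu(S))^\kappa-2\eta .
\]

The output distribution has polynomial support. It is thus within total variation distance $\eta$ of the uniform distribution on a list $E$ of polynomial length, which we get by rounding its probabilities. Taking $\eta\le\eps/3$ finishes the proof.
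\end{proof}

In all three reductions, $\theta_i=1$ and every radius is the number $r$ from Lemma~\ref{lem:embed}.

\paragraph{Part (a).} Start from Fact~\ref{fact:feige}, and let $c=\lceil|E_0|/\eps\rceil$. Embed the list of all translates $A+\sigma$, where $A\in E_0$ and $\sigma\in\mathbb{Z}_N$. Take $ck$ copies of each vertex point. For each $\sigma$, create $c$ bidders who put weight $1/|E_0|$ on each center $z_{A+\sigma}$, $A\in E_0$. Thus $m=cN$.

In the \textsc{Yes} case, let $S$ be the $k$-element set. Give each bidder of type $\sigma$ one copy of each vertex in $S+\sigma$. Every vertex is requested exactly $ck$ times, so this is feasible and the welfare is $m$.

In the \textsc{No} case, at most $N|E_0|\le\eps m$ bidders receive a center, and each of them has value at most $1$. Any other bidder who holds $\beta k$ vertex points has value at most $1-e^{-\beta}+\eps$. The average of $\beta$ over all bidders is at most $1$. By concavity, the welfare is at most $(1-1/e+2\eps)m$. Since $\eps$ is arbitrary, this proves (a).

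\paragraph{Part (b).} Apply Lemma~\ref{lem:ug} with $\kappa=m$, and repeat the list $E$ until $N\le\eps|E|$. Embed it with the centers far apart, so that the ball at $z_A$ consists of $z_A$ and the vertex points of $A$. Give every point weight $1/n$, where $n=N+|E|$.

In the \textsc{Yes} case, the color classes give welfare at least $(1-\eps)(1-1/m-\eps)m$.

In the \textsc{No} case, count the pairs $(i,j)$ such that bidder $i$ covers $j$. At most $\eps m|E|$ pairs have a vertex point as $j$. The bidders hold disjoint sets of vertices, so by concavity at most $(\alpha_m+\eps)m|E|$ pairs have a center covered by a vertex point. At most $|E|$ pairs have a center covered by itself. The welfare is therefore at most $(\alpha_m+1/m+2\eps)m$. As $\eps\to0$, the quotient of the two bounds tends to
\[
\frac{\alpha_m+1/m}{1-1/m}=\frac{m+1}{m-1}-\Big(1-\frac1m\Big)^{m-1}<1-\frac1e+\frac2{m-1}.
\]

\paragraph{Part (c).} Apply Lemma~\ref{lem:ug} with $\kappa=\lfloor(d-1)/2\rfloor$, and embed $E$ in $\mathbb{Q}^d$. Take $c=\lceil|E|/\eps\rceil$ copies of each vertex point. Create $m=c\kappa$ bidders who put weight $1/|E|$ on every center.

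In the \textsc{Yes} case, give each color class to $c$ bidders. The welfare is at least $(1-1/\kappa-\eps)m$.

In the \textsc{No} case, at most $|E|\le\eps m$ bidders receive a center. If $S_i$ is the set of vertices of which bidder $i$ holds a copy, then $\sum_i\nu(S_i)\le c=m/\kappa$. By concavity, the welfare is at most $(\alpha_\kappa+2\eps)m$. As $\eps\to0$, the quotient tends to
\[
\frac{\alpha_\kappa}{1-1/\kappa}<1-\frac1e+\frac1{\kappa-1}\le1-\frac1e+\frac2{d-4}. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:round}}

By Fact~\ref{fact:T}, $q_{ij}\ge1/(2m^2)\ge\xi$. Also $\sum_iq_{ib}=\sum_iY_{ib}=1$. Hence the probabilities in the last step are nonnegative and sum to $1$. Every point $j$ goes to bidder $i$ with probability $q_{ij}$.

Call a leader $b$, together with the followers $a$ that have $\nn(a)=b$, a \emph{star}. Given the coin, the stars are independent. The probability that bidder $i$ receives no point of $N$ from a given star is a sum of two explicit products, one for each value of $Y_{ib}$. This gives the exact computation.

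Fix a bidder $i$, whose index we drop, and a ball $N$ centered at $j$. Let $s=x(N)$, and let $P$ be the probability that the bidder receives no point of $N$. We first take $\lambda'=\lambda$ and show that
\begin{equation}\label{eq:goal}
1-P\ge(\alpha_m+2^{-19}m^{-4})\min\{1,s\}.
\end{equation}

\paragraph{A first bound.} As a function of $x_a$, the quantity $1-q_a$ is the tangent to $e^{-Tx_a}$ at $x_a=1/m$. The second derivative of the exponential is at least $1/4$ on $[0,1]$, so
\begin{equation}\label{eq:tangent}
1-q_a\le e^{-Tx_a}-(x_a-1/m)^2/8 .
\end{equation}
Call $a$ \emph{typical} if $|x_a-1/m|\le1/(2m)$. Expose the coin, then the leaders, then the followers. Whatever has been exposed, the next point $a$ avoids the bidder with probability at most $1-q_a+\xi$. Let $\gamma=8\xi m=2^{-8}m^{-2}$. For typical $a$, this probability is at most $e^{-Tx_a}(1+4\xi)\le e^{-(T-\gamma)x_a}$. For other $a$, it is at most $e^{-Tx_a}(1-1/(64m^2))$ by \eqref{eq:tangent}. If $N$ has $t$ points that are not typical, we obtain
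\begin{equation}\label{eq:crude}
P\le\exp\big(-(T-\gamma)s-t/(64m^2)\big).
\end{equation}

\paragraph{The case $s\le3/4$.} By \eqref{eq:crude} and concavity,
\[
1-P\ge1-e^{-Ts}-\gamma s\ge\big(\tfrac43(1-e^{-3T/4})-\gamma\big)s .
\]
The difference $\frac43(1-e^{-3T/4})-(1-e^{-T})$ increases with $T$ and exceeds $0.07$ at $T=1$. As $\gamma\le2^{-10}$, this proves \eqref{eq:goal}.

\paragraph{The case $s\ge2$.} Since $e^{-T}\in[1/4,1/2]$, inequality \eqref{eq:crude} gives $P\le e^{-2T}+2^{-8}\le e^{-T}-3/16+2^{-8}$. This proves \eqref{eq:goal}.

\paragraph{The case $3/4<s<2$.} We claim that
\begin{equation}\label{eq:mid}
P\le e^{-Ts}\exp(-2^{-14}m^{-4}).
\end{equation}
If $t\ge1$, this follows from \eqref{eq:crude}, because $\gamma s\le1/(128m^2)$.

Otherwise all points of $N$ are typical. Then $2\le|N|\le4m$, and $1/(2m)\le q_a\le3/4$ for all $a\in N$. In particular, $N$ contains both $j$ and $\nn(j)$. Fix the coin. For a leader $b$, let $F_b$ be the set of its followers in $N$. Consider the probability that no point of $N$ in this star goes to the bidder, and divide it by the product of $1-q_a$ over those points. If $b\in N$, then $Y_b$ must be $0$, and the quotient is
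\[
\prod_{a\in F_b}\frac{1-q_a-\xi q_b}{1-q_a}\le(1-\xi q_b)^{|F_b|}\le1 .
\]
If $b\notin N$, let $u_b=\sum_{a\in F_b}\xi/(1-q_a)\le4\xi|F_b|$. By Hoeffding's lemma, the quotient is
\[
\E\prod_{a\in F_b}\Big(1+\frac{\xi(Y_b-q_b)}{1-q_a}\Big)\le\E e^{u_b(Y_b-q_b)}\le e^{u_b^2/8}.
\]
We have $\sum_bu_b^2/8\le(4\xi|N|)^2/8\le32\xi^2m^2$. With probability $1/2$ the center $j$ is a follower. The star of $\nn(j)\in N$ then has quotient at most $1-\xi/(2m)$. Averaging over the coin and using \eqref{eq:tangent},
\[
P\le e^{-Ts}\,e^{32\xi^2m^2}\Big(1-\frac{\xi}{4m}\Big)\le e^{-Ts}e^{-\xi/(8m)},
\]
which is \eqref{eq:mid}.

Now $e^{-Ts}\ge1/16$, and $1-e^{-Ts}\ge\alpha_m\min\{1,s\}$ by concavity. So \eqref{eq:mid} gives $1-P\ge\alpha_m\min\{1,s\}+2^{-19}m^{-4}$, and \eqref{eq:goal} follows.

\paragraph{Passing to $\lambda'$.} Let $\delta=2^{-23}n^{-1}m^{-6}$. Replacing $\lambda$ by $\lambda'$ changes each probability in the last two steps of the algorithm by at most $2\delta$. Coupling the bidder's indicators one point at a time shows that $P$ changes by at most $2n\delta$. Since $1-P\ge q_j\ge1/(2m^2)$, the relative change in $1-P$ is at most $2^{-21}m^{-4}$. Together with \eqref{eq:goal}, this proves the lemma. \qed

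\section{Omitted Proofs of Section~\ref{sec:ic}}

\subsection{Proof of Theorem~\ref{thm:single}}

For $x\in\mathcal P$, define a lottery as follows. Run Algorithm~\ref{alg:nn}. Then, independently, let bidder $i$ keep his dataset with probability
\[
\rho_i=\alpha_m^+\,\bcov_i(x)\,/\,\E[\cov_i(\bundle_i)].
\]
The denominator is positive, since every point reaches $i$ with positive probability. By Lemma~\ref{lem:round}, $\rho_i$ is at most $1$ and is computable in polynomial time. The lottery depends only on $x$ and public data, and it gives bidder $i$ expected coverage exactly $\alpha_m^+\bcov_i(x)$. Maximizing welfare over these lotteries is therefore the same as solving \eqref{eq:lp}, and the optimum is at least $\alpha_m^+\welf^*$. Fact~\ref{fact:vcg} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:private}}

Let $\mathcal B$ be the family of distinct balls of the database, so $|\mathcal B|\le n^2$. Every report has the form $v_i(\bundle)=\sum_{B\in\mathcal B}W_{iB}\ind[\bundle\cap B\ne\emptyset]$ with $W_{iB}\ge0$. We may assume that $\eps$ is a power of $1/2$. Set
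\[
\delta=\frac\eps3,\qquad \zeta=\frac{\delta}{m(|\mathcal B|+1)},\qquad \eta=\frac{\zeta}{2^{|\mathcal B|}(n+1)},
\]
and fix a rational $T_0\in[T-\delta,T]$ of polynomial length. Note that $0<T_0<2$ and that $\log(1/\eta)$ is polynomial.

\paragraph{A rational objective.} Let $\psi$ be the Taylor polynomial of $1-e^{-T_0s}$ at $0$, of an even degree $O(n+\log(1/\eta))$ large enough that its error on $[0,n]$ is at most $\eta/2$. It is concave, because the Taylor polynomials of the exponential of even degree are positive. Let $\phi$ be the linear interpolation of $\psi$ on a dyadic grid with spacing between $\eta/8$ and $\eta/4$. Then $\phi$ is concave, $\phi(0)=0$, and $|\phi(s)-(1-e^{-T_0s})|\le\eta$ on $[0,n]$. Given a rational $s$, the linear piece of $\phi$ at $s$ can be computed in polynomial time, and all pieces have polynomial length.

\begin{lemma}\label{lem:exact}
There are constants $c_B\ge0$ with the following property. From any rational $x\in\mathcal P$ and the database, we can construct in polynomial time a lottery in which, for all $i$ and all $B\in\mathcal B$,
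\[
\Prob[\bundle_i\cap B\neq\emptyset]=(1-\delta)\,\phi(x_i(B))+c_B .
\]
\end{lemma}
\begin{proof}
By concavity, $\sum_i(1-e^{-T_0x_{ij}})\le m(1-e^{-T/m})=1$ for each $j$. Round each $1-e^{-T_0x_{ij}}$ down to a nonnegative rational $p_{ij}$, with error at most $\eta$. The \emph{main branch} independently gives each point $j$ to bidder $i$ with probability $p_{ij}$. In this branch, bidder $i$ hits $B$ with probability $h_{iB}=1-\prod_{j\in B}(1-p_{ij})$. The rational number $f_{iB}=\phi(x_i(B))-h_{iB}$ satisfies $|f_{iB}|\le(n+1)\eta$.

Let $\mathcal A=\mathcal B\cup\{\emptyset\}$ and $f_{i\emptyset}=0$. For each $i$, solve the system
\[
\sum_{A\in\mathcal A:\ A\supseteq B}\mu_{iA}=-(1-\delta)f_{iB}\qquad(B\in\mathcal A).
\]
When $\mathcal A$ is listed by decreasing size, the system is triangular with unit diagonal. Substitution gives $|\mu_{iA}|\le2^{|\mathcal B|}(n+1)\eta=\zeta$. The equation for $B=\emptyset$ says that $\sum_A\mu_{iA}=0$.

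The lottery runs the main branch with probability $1-\delta$. For each $i$ and $A\in\mathcal A$, with probability $\zeta+\mu_{iA}$, it gives $\db\setminus A$ to bidder $i$ and nothing to the others. These probabilities are nonnegative and sum to $\delta$. The set $\db\setminus A$ meets $B$ exactly when $A\not\supseteq B$. Put $c_B=\zeta\,|\{A\in\mathcal A:A\not\supseteq B\}|$. Bidder $i$ then hits $B$ with probability
\[
(1-\delta)h_{iB}+c_B+\sum_{A}\mu_{iA}-\sum_{A\supseteq B}\mu_{iA}=(1-\delta)(h_{iB}+f_{iB})+c_B .\qedhere
\]
\end{proof}

Our range consists of these lotteries, and it does not depend on the reports. Maximizing welfare over it amounts to maximizing $\sum_{i,B}W_{iB}\,\phi(x_i(B))$ over $\mathcal P$. This is a linear program in $x$ and auxiliary variables $y_{iB}$, with constraints $-1\le y_{iB}\le\ell(x_i(B))$ for every linear piece $\ell$ of $\phi$. Its constraints have polynomial length. To separate, we test $x\in\mathcal P$ and the lower bounds, and then the piece at $x_i(B)$. The ellipsoid method therefore finds an exact optimum in polynomial time \cite{gls}, and Fact~\ref{fact:vcg} applies.

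Finally, let $x^*\in\mathcal P$ encode an optimal allocation. For each $i$ and $B$, either $x_i^*(B)=0$ and $\phi(x_i^*(B))=0$, or $x_i^*(B)\ge1$ and $\phi(x^*_i(B))\ge1-e^{-T_0}-\eta\ge\alpha_m-2\delta$. The expected welfare is thus at least $(1-\delta)(\alpha_m-2\delta)\welf^*\ge(\alpha_m-\eps)\welf^*$. \qed

\subsection{Proof of Theorem~\ref{thm:ptas}}

The perturbation can be done in polynomial time. Clear denominators, so that all squared distances are integers. Then move the $j$th point by $j\eta$ along the first axis, where the rational $\eta>0$ is so small that $n\eta<1$ and each squared distance changes by less than $1/2$. All later tests involving $R_j$ are made by comparing squares.

\begin{proof}[Proof of Lemma~\ref{lem:knn}]
(i) Every point of $N$ is strictly closer to $j$ than every point outside $N$, and this remains true after the perturbation. So $N$ and $K(j)$ are both prefixes of the list of points sorted by perturbed distance from $j$.

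(ii) We give the standard argument (cf.\ \cite{mttv}). Translate so that the point in question is the origin. A maximal set of unit vectors with pairwise distances at least $1/2$ has at most $5^d$ elements, by comparing volumes. Hence the unit vectors split into at most $5^d$ classes, such that any two vectors in one class are at distance less than $1$.

Fix a class, and consider the data points $a\ne0$ with direction in this class and $0\in B_a$. Let $b$ be one of largest norm. Each such $a$ satisfies
\[
\|a-b\|\le\Big\|a-\frac{\|a\|}{\|b\|}\,b\Big\|+\|b\|-\|a\|<\|b\|\le R_b .
\]
At most $k-1$ data points lie in the interior of $B_b$, so the class contributes at most $k-1$ sets. At most one data point is at the origin. The total is at most $5^d(k-1)+1\le\Delta$.

(iii) Color the points independently and uniformly. For each $j$ and each color, consider the event that $K(j)$ lacks this color. Its probability is at most $e^{-k/M}$, and its conditional probabilities are easy to compute. By (ii), it shares variables with at most $Mk\Delta=5^dMk^2$ events. Our choice of $k$ lets us apply Fact~\ref{fact:lll}.
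\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
In each coordinate, the hyperplanes of the $(t,\ell)$-grid sit at the positions $\frac{2^{-\ell}}H(2^\ell t+H\mathbb{Z})$. Since $H$ is odd, distinct shifts give distinct residues $2^\ell t \bmod H$. So parallel hyperplanes of distinct shifts at level $\ell_j$ are at distance at least $2^{-\ell_j}/H>2R_j$. It follows that at most $d$ shifts cut $j$.

A point lies in at most $\Delta$ of the sets $K(j)$, and it lies in $\chi_2^{-1}(u)$ for exactly one $u$. The fraction of pairs that freeze it is at most $d\Delta/H+1/U\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Write the welfare as $\sum_jg_j$, where $g_j=\sum_i\theta_iw_{ij}\ind[\bundle_i\cap N_i(j)\neq\emptyset]$. On $\mathcal R_{t,u}$, the term $g_j$ depends only on who receives the points of $K(j)$. This is clear for the summands with $N_i(j)\subseteq K(j)$. For the others, $N_i(j)\supseteq K(j)$ by Lemma~\ref{lem:knn}(i). Then $N_i(j)$ contains a point of color $(i,u)$, which is frozen and goes to bidder $i$, so the summand is constant. If $t$ cuts $j$, then all of $K(j)$ is frozen and $g_j$ is constant.

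For each uncut $j$, let $Q_j$ be the half-open cube of the $(t,\ell_j)$-grid that contains $B_j$. The grids with shift $t$ are nested, so the distinct cubes $Q_j$ form a forest under inclusion. For a cube $Q$ of this forest, define
\[
J_Q=\{j\text{ uncut}:\ Q\subseteq Q_j,\ B_j\cap Q\ne\emptyset\},\qquad X_Q=\bigcup_{j\in J_Q}K(j).
\]
We show that the bags $X_Q$ form a tree decomposition with bags of size at most $\omega$.

Each uncut $j$ has $K(j)\subseteq X_{Q_j}$. A point $p$ that lies in no bag is frozen, since $p\in K(p)$ forces $p$ to be cut. The cubes $Q$ with $j\in J_Q$ form a subtree rooted at $Q_j$. Suppose $p\in K(j)\cap K(j')$, where $j$ and $j'$ are uncut. Then $Q_j$ and $Q_{j'}$ intersect, so one contains the other, say $Q_{j'}\subseteq Q_j$. Both $j$ and $j'$ then belong to $J_{Q_{j'}}$. The cubes whose bags contain $p$ are thus a union of pairwise intersecting subtrees, and this union is connected.

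To bound the bags, let $Q$ have side length $\sigma$, and put $R=\sigma/(4H)$. For $j\in J_Q$, the maximality of $\ell_j$ gives $\sigma\le2^{-\ell_j}\le4HR_j$, so $R_j\ge R$. Shrinking $B_j$ toward a point of $B_j\cap Q$ yields a Euclidean ball of radius $R$ that lies in $B_j$ and meets $Q$. All these balls lie within distance $\sqrt d\,\sigma+2R=(4H\sqrt d+2)R$ of a fixed corner of $Q$. By Lemma~\ref{lem:knn}(ii), they cover no point more than $\Delta$ times. Comparing volumes gives $|J_Q|\le\Delta(4H\sqrt d+2)^d$, and hence $|X_Q|\le\omega$.

The standard dynamic program over a tree decomposition now maximizes $\sum_jg_j$. Its states at $Q$ are the at most $m^\omega$ maps $X_Q\to[m]$ that agree with $\chi_1$ on the frozen points, and the term $g_j$ is counted at $Q_j$.
\end{proof}

We can now prove the theorem. The range $\bigcup_{t,u}\mathcal R_{t,u}$ depends only on the database, $m$ and $\eps$, and it consists of deterministic allocations. By Lemma~\ref{lem:dp} we can optimize over it exactly. Fact~\ref{fact:vcg} then gives dominant-strategy truthfulness and individual rationality. There are $HU$ pairs $(t,u)$, and $\omega\log m=(2^dm/\eps)^{O(d)}$. This gives the stated running time, which also covers the exhaustive search when $n\le k$.

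For the ratio, fix an optimal allocation that assigns every point. For each pair $(i,j)$ that it covers, choose a \emph{witness} in $\bundle_i\cap N_i(j)$. Reassigning the points of $F_{t,u}$ according to $\chi_1$ produces an allocation in $\mathcal R_{t,u}$, in which $(i,j)$ is still covered unless its witness is frozen. By Lemma~\ref{lem:rare}, the average welfare of these allocations over all $(t,u)$ is at least $(1-\eps)\welf^*$. The best allocation in the range does at least as well. \qed

\end{document}
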